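\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}
\newcommand{\E}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\bmu}{\boldsymbol\mu}
\newcommand{\Beta}{\operatorname{Beta}}

\title{From Attenuation to Lock-In: Sharp Regret Exponents\\ for Confirmation-Biased Thompson Sampling}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A user who sometimes records failures as successes can become trapped on an inferior option. Biechy et al.\ prove this for Beta--Bernoulli Thompson Sampling when the bias attenuates disappointments with strength $\gamma$ and also suppresses them almost entirely near certainty. We determine how much harm remains without the second assumption. Under \emph{pure attenuation}, a failure is misread with probability $\gamma$ times the arm's posterior mean. For $0<\gamma<1$ there is then no trap: in each environment with interior means and a unique best arm, regret is almost surely $O(\log T)$. Nevertheless, expected regret can be polynomial, and the supremum of its exponent over these environments is exactly $\min\{2\gamma,1\}$. For fixed priors, a fixed number of arms, and means below a fixed cap in $[3/4,1)$, worst-case expected regret is $T^{1/2+o(1)}$ for $\gamma\le1/4$, $T^{2\gamma+o(1)}$ for $1/4\le\gamma\le1/2$, $T/(\log T)^{(1-\gamma)/(2\gamma-1)+o(1)}$ for $1/2<\gamma<1$, and linear for $\gamma=1$. We also find the regret exponent in almost every environment for every continuous nondecreasing misreading probability that stays below one.
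\end{abstract}

\section{Introduction}

A system that learns from a user's choices relies on those choices eventually reflecting what works for the user. Confirmation bias can break this link. Biechy, Li, He and Qiu \cite{biechy} model the user as a Thompson sampler who applies Bayes' rule correctly to misperceived rewards. Their Theorem~4.1 shows that she may play an inferior arm forever, and hence suffer linear regret. This is the harm that motivates their interventions for detecting bias.

That theorem has three hypotheses. The first is \emph{$\gamma$-attenuation}: a disappointing outcome is pulled toward the user's expectation. The second is \emph{persistent confirmation}: the chance of noticing a failure vanishes superlinearly as she approaches certainty. The third requires the competing arms' Beta priors to have second parameter above one. Persistent confirmation is a strong assumption, since it lets an arm fail infinitely often without the user ever noticing. \emph{How far can these hypotheses be weakened, and what does confirmation bias cost once the trap is gone?}

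For linear regret with interior means, the prior condition can be dropped. Persistent confirmation can be weakened but not removed: under attenuation alone with $\gamma<1$, the user almost surely has logarithmic regret. Her expected regret can still be polynomial. Early bad luck lowers her belief in the best arm, which makes her notice more of its failures, which keeps the belief low. Her posterior ignores this feedback and is too narrow, so she occasionally abandons the best arm for a very long time. We compute the exponent of the resulting cost (Table~\ref{tab:scope}).

We prove the following, for arbitrary independent Beta priors and any fixed number of arms.
\begin{itemize}
\item \textbf{Sharp Worst-Case Rates:} For pure attenuation with means capped below one, we give lower and upper bounds whose exponents match. The square-root exponent survives exactly up to $\gamma=1/4$, and regret is $T^{1-o(1)}$ from $\gamma=1/2$ on (Theorem~\ref{thm:worst}).
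\item \textbf{A Chernoff Bound for Biased Beliefs:} For pure attenuation with $\gamma<1/2$, the lower tail of the belief obeys the Bernoulli Chernoff bound with its exponent multiplied by $1-2\gamma$. This holds at every sample size, up to a prefactor independent of that size, and $1-2\gamma$ is optimal (Proposition~\ref{prop:chernoff}).
\item \textbf{A Classification of Environments:} For continuous nondecreasing kernels that stay below one, we determine in almost every environment whether expected regret is at most logarithmic, polynomial or linear, and we give the exponent (Theorem~\ref{thm:fixed}). Among these kernels, only the constant ones avoid polynomial regret in all interior environments with a unique best arm (Proposition~\ref{prop:static}).
\end{itemize}

\begin{table}[t]
\centering\small
\caption{\textbf{Regret under pure attenuation.} The middle columns concern fixed environments in $(0,1)^K$ with a unique best arm. The last is a supremum over $[0,\bar\mu]^K$, for fixed $\bar\mu\in[3/4,1)$.}
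\label{tab:scope}
\begin{tabular}{llcl}
\toprule
Strength & Sample paths & Supremum of exponent of $\E R_T$ & Worst-case $\E R_T$\\
\midrule
$0<\gamma\le1/4$ & $O(\log T)$ a.s. & $2\gamma$ & $T^{1/2+o(1)}$\\
$1/4\le\gamma\le1/2$ & $O(\log T)$ a.s. & $2\gamma$ & $T^{2\gamma+o(1)}$\\
$1/2<\gamma<1$ & $O(\log T)$ a.s. & $1$ & $T(\log T)^{-\frac{1-\gamma}{2\gamma-1}+o(1)}$\\
$\gamma=1$ & lock-in possible & $1$ & $\Theta(T)$\\
\bottomrule
\end{tabular}
\end{table}

\section{Related Work}

\paragraph{Confirmation bias in learning.}
Rabin and Schrag \cite{rabin} show that misreading signals produces overconfidence and, when severe, can prevent learning. Our bandit model is that of \cite{biechy}, whose lock-in theorem is the only regret result for it that we know. They give no regret upper bound and no lower bound without persistent confirmation.

\paragraph{Bandit algorithms under misspecification.}
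Unbiased Thompson Sampling with uniform priors has logarithmic regret on each instance and nearly square-root regret in the worst case \cite{kaufmann,ag}. Our upper bounds start from the decomposition of Agrawal and Goyal \cite{ag}. Honda and Takemura \cite{honda} obtain polynomial regret from unsuitable priors in Gaussian bandits. Dai, Chen and Qian \cite{dai} classify long-run average regret under misspecified models.

The closest work in mechanism is that of Fan and Glynn \cite{fan}. They show that optimized algorithms have heavy regret tails caused by early underestimation of the best arm. They also show that excess variance or autocorrelation gives KL-UCB polynomial regret. Their exponents are infima of a rate function divided by a divergence, and \eqref{eq:rho} below has the same form. Their results concern fixed instances. We prove matching bounds for the biased Thompson sampler, optimize the exponent over environments in closed form, and obtain bounds that are uniform in the environment.

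\paragraph{Reinforced urns.}
Each arm's belief follows a generalized P\'olya urn \cite{hls}. The large deviation principle we use is due to Franchini \cite{franchini}. Pure attenuation gives the correlated Bernoulli process of \cite{drezner}, up to initial conditions. Its inflated variance and its transition at reinforcement $1/2$ are classical \cite{heyde}. We have not found the finite-sample bound of Proposition~\ref{prop:chernoff} in this literature.

\section{Problem Setup}

\paragraph{Environment and User.}
There are $K\ge2$ Bernoulli arms, labeled so that $\mu_1\ge\dots\ge\mu_K$. The user has independent $\Beta(\alpha_k,\beta_k)$ priors with $\alpha_k,\beta_k>0$. In round $t$ she draws independently from each posterior and pulls the arm $a_t$ with the largest draw. She then updates as though the outcome she recorded were the true one. Her regret is $R_T=\sum_{t\le T}(\mu_1-\mu_{a_t})$.

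\begin{definition}[Kernel]
A \emph{kernel} is a continuous nondecreasing $g:[0,1]\to[0,1]$ with $g(x)<1$ for $x<1$. Successes are recorded correctly. A failure of an arm with posterior mean $x$ is recorded as a success with probability $g(x)$. \emph{Pure attenuation} of strength $\gamma\in(0,1]$ is $g(x)=\gamma x$.
\end{definition}

In this notation, Definition~3.1 of \cite{biechy} requires
\[
\text{(A)}\quad g(x)\ge\gamma x,\qquad\qquad \text{(P)}\quad 1-g(x)\le C_0(1-x)^p\ \text{ for some }C_0>0,\ p>1 .
\]
Pure attenuation is the equality case of (A).

\paragraph{Beliefs as Urns.}
After $n$ pulls, let arm $k$ have posterior $\Beta(A_{k,n},B_{k,n})$, with weight $N_{k,n}=\alpha_k+\beta_k+n$ and mean $X_{k,n}=A_{k,n}/N_{k,n}$. Its next pull is recorded as a success with probability $f_k(X_{k,n})$, where
\[
f_k(x)=\mu_k+(1-\mu_k)g(x).
\]
We generate these $K$ independent Markov chains in advance and call them \emph{tapes}. We drop $k$ when discussing one arm.

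Write $d(x,y)$ for the Bernoulli relative entropy and $d_-(x,y)=d(x,y)\mathbf 1\{x<y\}$. Let $\Phi$ be the set of nondecreasing $1$-Lipschitz functions on $[0,1]$ that vanish at $0$. Define
\begin{equation}\label{eq:J}
J_k(x)=\inf_{\phi\in\Phi,\ \phi(1)=x}\ \int_0^1 d\bigl(\phi'(s),f_k(\phi(s)/s)\bigr)\,ds .
\end{equation}

\section{Theoretical Analysis: Fixed Environments}

\paragraph{Lock-In under Weaker Hypotheses.}
We begin with a modest extension of the argument in \cite{biechy}. It covers every kernel satisfying (P), and also $g(x)=x$, which violates (P).

\begin{proposition}[Lock-In for Every Prior]\label{prop:lock}
Let $g$ be a kernel, let $\bmu\in(0,1)^K$, and let $k$ be a suboptimal arm with
\[
(1-\mu_k)\limsup_{x\uparrow1}\frac{1-g(x)}{1-x}<1 .
\]
Then $\PP(a_t=k\text{ for all }t>t_0)>0$ for some $t_0$, and $\E R_T=\Theta(T)$.
\end{proposition}

See Appendix~\ref{app:lock} for the proof.

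\paragraph{Regret without Persistent Confirmation.}
Now suppose that $g(1)<1$, so that even a certain user notices some failures. Let $\underline z$ be the smallest fixed point of $f_1$, and let $\bar z$ be the largest fixed point of $f_2$. They bound the long-run beliefs about the best arm and its strongest competitor.

\begin{definition}[Regular Environment]
An environment $\bmu\in(0,1)^K$ with $\mu_1>\mu_2$ is \emph{regular} if $\underline z\ne\bar z$, the point $\underline z$ lies in the closure of $\{x:f_1(x)<x\}$, and $\bar z$ lies in the closure of $\{x:f_2(x)>x\}$.
\end{definition}

These three conditions hold whenever $f_1$ and $f_2$ each have a single fixed point.

\begin{theorem}[Regret Trichotomy]\label{thm:fixed}
Let $g$ be a kernel with $g(1)<1$. Lebesgue-almost every environment is regular. In a regular environment:
\begin{enumerate}
\item[(i)] If $\bar z<f_1(0)$, then $\E R_T=O(\log T)$.
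\item[(ii)] If $f_1(0)\le\bar z<\underline z$, then $\E R_T=T^{1-\rho+o(1)}$, where
\begin{equation}\label{eq:rho}
\rho=\inf_{0\le x<\bar z}\frac{J_1(x)}{d(x,\bar z)} .
\end{equation}
Here $0<\rho\le1$, and $\rho=1$ exactly when $\bar z=f_1(0)$.
\item[(iii)] If $\bar z>\underline z$, then $\E R_T=\Theta(T)$.
\end{enumerate}
In cases (i) and (ii), $R_T=O(\log T)$ almost surely.
\end{theorem}

See Appendix~\ref{app:fixed} for the proof. Regret is thus polynomial once the competitor, seen in its best light, can outperform the best arm seen in its worst light. Any dependence of the kernel on beliefs makes this possible.

\begin{proposition}[Only Static Kernels Avoid Polynomial Regret]\label{prop:static}
If a kernel is constant, then $\E R_T=O(\log T)$ for every $\bmu\in(0,1)^K$ with $\mu_1>\mu_2$. For every other kernel, there are such an environment and a $c>0$ with $\E R_T\ge T^c$ for all large $T$.
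\end{proposition}

See Appendix~\ref{app:static} for the proof.

\section{Worst-Case Regret under Pure Attenuation}

For $g(x)=\gamma x$ with $\gamma<1$, each $f_k$ has one fixed point $z_k$:
\begin{equation}\label{eq:affine}
f_k(x)=\lambda_kx+(1-\lambda_k)z_k,\qquad \lambda_k=\gamma(1-\mu_k),\qquad z_k=\frac{\mu_k}{1-\lambda_k}.
\end{equation}
The $z_k$ are ordered as the true means are, so case (iii) never occurs. For $\bmu\in(0,1)^K$ with $\mu_1>\mu_2$, Theorem~\ref{thm:fixed} gives a positive regret exponent exactly when $z_2>\mu_1$, that is, when
\begin{equation}\label{eq:threshold}
\mu_1-\mu_2<\gamma\,\mu_1(1-\mu_2).
\end{equation}
Our main result says how large the regret can become.

\begin{theorem}[The Price of Attenuation]\label{thm:worst}
Let $g(x)=\gamma x$ with $\gamma\in(0,1]$, and fix $K$ and the priors.
\begin{enumerate}
\item[(a)] Over environments $\bmu\in(0,1)^K$ with a unique best arm,
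\[
\sup_{\bmu}\ \limsup_{T\to\infty}\frac{\log\E R_T}{\log T}=\min\{2\gamma,1\}.
\]
\item[(b)] For each fixed $\bar\mu\in[3/4,1)$,
\[
\sup_{\bmu\in[0,\bar\mu]^K}\E R_T=
\begin{cases}
T^{1/2+o(1)}, & \gamma\le1/4,\\
T^{2\gamma+o(1)}, & 1/4\le\gamma\le1/2,\\
T\,(\log T)^{-\frac{1-\gamma}{2\gamma-1}+o(1)}, & 1/2<\gamma<1,\\
\Theta(T), & \gamma=1.
\end{cases}
\]
\end{enumerate}
\end{theorem}

See Appendix~\ref{app:worst} for the proof.

\paragraph{Where $2\gamma$ Comes From.}
For $\lambda<1/2$, the asymptotic variance of a belief is $1/(1-2\lambda)$ times the variance its posterior reports. This suggests that an underestimate which the posterior rates at probability $1/T$ really has probability about $T^{-(1-2\lambda)}$. Against a close competitor, such an underestimate costs order $T$. The resulting exponent $2\lambda$ approaches $2\gamma$ as the means decrease. The upper bound must show that no larger deviation does more damage, at any sample size.

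\begin{proposition}[Chernoff Bound for Attenuated Beliefs]\label{prop:chernoff}
Let $g(x)=\gamma x$ with $0<\gamma<1/2$. For an arm with mean $\mu\in(0,1)$ and prior $\Beta(\alpha,\beta)$, all $n\ge0$ and all $x\in[0,z]$,
\[
\PP(X_n\le x)\le \frac{e}{(1-z)^{\beta}}\,\exp\bigl(-(1-2\gamma)N_n\,d(x,z)\bigr).
\]
No larger factor than $1-2\gamma$ is valid for all $\mu$.
\end{proposition}

See Appendix~\ref{app:chernoff} for the proof.

\section{Implications for Earlier Experiments}

We ran no simulations. The following statements apply our theorems to parameters reported in \cite{biechy}.

\medskip\noindent\textbf{Takeaway 1 (The simulated trap needs more than attenuation).}
Their four-arm experiment has $\gamma=0.5$ and top means $0.8$ and $0.6$. The gap $0.2$ exceeds the right side of \eqref{eq:threshold}, which is $0.16$. Pure attenuation would therefore give $O(\log T)$ expected regret. Moving the second mean into $(2/3,0.8)$ would make it polynomial.

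\medskip\noindent\textbf{Takeaway 2 (Mild attenuation leaves the worst-case exponent intact).}
Their kernel fitted to a language model has $\hat\gamma=0.15$. Pure attenuation of this strength gives fixed-environment exponents with supremum $0.3$. Its worst-case regret, with capped means, is still $T^{1/2+o(1)}$.

\section{Discussion}

\paragraph{Harm and identifiability.}
Constant kernels are the static channels of \cite{biechy} that preserve successes and do not hide every failure. Their Theorem~4.3 shows that passive observation cannot separate such channels from a change of environment. By Proposition~\ref{prop:static}, they are also the only kernels in our class that avoid polynomial regret. A larger distortion need not be more harmful: for $\gamma<1$, the kernel $g\equiv\gamma$ hides more failures than $g(x)=\gamma x$, yet has logarithmic regret.

\paragraph{Limits of the results.}
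The rates are asymptotic, and we do not determine the $o(1)$ terms or the dependence on $K$. The cap $\bar\mu$ excludes environments where a Beta prior may be extremely pessimistic about the best arm, which is a separate source of regret. Theorem~\ref{thm:fixed} does not cover ties for the best arm or kernels with $g(1)=1$. Finally, the lower bounds concern a user who does not correct for her bias. If she knew $\gamma<1$, she could turn a recorded outcome $\tilde r$ at belief $x$ into the bounded unbiased estimate $(\tilde r-\gamma x)/(1-\gamma x)$.

\appendix
\section{Proofs}

Positive constants $c,C$ may change from line to line. We use the standard bounds
\[
2(x-y)^2\le d(x,y)\le\frac{(x-y)^2}{y(1-y)}.
\]
Let $\pi_{k,n}(y)$ be the mass that $\Beta(A_{k,n},B_{k,n})$ puts on $(y,1]$. It is a function of tape $k$.

\subsection{Preliminary Lemmas}

\begin{lemma}[Beta Tails]\label{lem:beta}
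Let $\theta\sim\Beta(A,B)$ with $A,B\ge a_0>0$. Put $N=A+B$ and $x=A/N$. For $y\in(0,1)$ and $W=Nd_-(x,y)$,
\[
c(a_0)\,\frac{e^{-W}}{1+W}\le\PP(\theta>y)\le e^{-W}.
\]
If $y\le x$, then $\PP(\theta\le y)\le e^{-Nd(x,y)}$.
\end{lemma}

\begin{proof}
For the first display we may assume $y\ge x$. Write $\theta=G_A/(G_A+G_B)$ with independent Gamma variables. Exponential Markov for $(1-y)G_A-yG_B$, with parameter $s=(y-x)/(y(1-y))$, gives
\[
\PP(\theta>y)\le(1-s(1-y))^{-A}(1+sy)^{-B}=e^{-W}.
\]
The last claim is the same bound for $1-\theta$.

For the lower bound, put $v=AB/N\ge a_0/2$. For $s\ge x$, put $w(s)=Nd(x,s)$ and $m(s)=N(s-x)$. Since $\Gamma(a)\asymp a^{a-1/2}e^{-a}$ for $a\ge a_0$, the density of $\theta$ at $s$ is at least $c\sqrt v\,e^{-w(s)}/(s(1-s))$.

We have $w'(s)=m(s)/(s(1-s))$, and $t(1-t)\le x(1-x)+s-x$ for $t\in[x,s]$. Integrating $w'$ gives $w\ge m^2/(2(v+m))$. Hence $m\le2w+\sqrt{2vw}\le C\sqrt v\,(1+w)$. Changing variables from $s$ to $w$,
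\[
\PP(\theta>y)\ge c\int_W^\infty\frac{e^{-w}}{1+w}\,dw\ge c\,\frac{e^{-W}}{1+W}.\qedhere
\]
\end{proof}

Fix $y\in(0,1)$. Call a round a \emph{stall} if all draws are at most $y$. Call it an \emph{overshoot of arm $k$} if $k$ is pulled with a draw above $y$. Every round is a stall or an overshoot. The next lemma is the argument of \cite{ag}.

\begin{lemma}[Counting Rounds]\label{lem:upper}
Given the tapes, the expected number of stalls in the first $T\le\infty$ rounds is at most
\[
\Sigma_T(y)=\sum_{0\le n<T}\Bigl(\frac1{\pi_{1,n}(y)}-1\Bigr).
\]
For each arm $k$ and $\epsilon>0$ there is a variable $Z\ge0$ with $\E Z\le2$ such that, for all finite $T$, the number of overshoots of $k$ by round $T$ is at most
\[
\#\{n<T:X_{k,n}>y-\epsilon\}+\epsilon^{-2}\log T+1+Z .
\]
\end{lemma}

\begin{proof}
Condition on the tapes and the past, and suppose that arm 1 has $n$ pulls. Let $Q$ be the probability that all other draws are at most $y$. A stall has probability $(1-\pi_{1,n}(y))Q$, while a pull of arm 1 has probability at least $\pi_{1,n}(y)Q$. The former is thus at most $1/\pi_{1,n}(y)-1$ times the latter. Sum over rounds, noting that arm 1 is pulled at most once at each count $n$.

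Let $Z$ count all rounds $t$ in which arm $k$ has at least $\epsilon^{-2}\log t$ earlier pulls, posterior mean at most $y-\epsilon$, and a draw above $y$. Lemma~\ref{lem:beta} gives $\E Z\le\sum_t t^{-2}\le2$. The other terms count the remaining overshoots.
\end{proof}

\begin{lemma}[Abandoning the Best Arm]\label{lem:lower}
Let $\Pi(y)=\prod_{j\ge0}\pi_{2,j}(y)$. For $T\ge2$ and $n\le T/2$,
\[
\E R_T\ge\frac{(\mu_1-\mu_2)T}{8}\ \E[\Pi(y)]\ \PP\bigl(\pi_{1,n}(y)\le1/T\bigr).
\]
\end{lemma}

\begin{proof}
Condition on tapes with $\pi_{1,n}(y)\le1/T$, and put $\Pi_j=\prod_{i\ge j}\pi_{2,i}(y)$. Consider any state in which arm 1 has $n$ pulls and arm 2 has $j$. We claim that arm 1 is avoided for the next $s$ rounds with probability at least $(1-1/T)^s\Pi_j$.

Induct on $s$. Arm 1 draws at most $y$ with probability at least $1-1/T$. Condition on this event and on the draws of arms $3,\dots,K$. If one of those draws exceeds $y$, then arm 1 is avoided, and the claim follows from $\Pi_{j+1}\ge\Pi_j$. Otherwise, arm 2 draws above $y$ and is pulled with probability $\pi_{2,j}(y)$. The claim then follows from $\pi_{2,j}(y)\Pi_{j+1}=\Pi_j$.

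So with conditional probability at least $\Pi(y)/4$, arm 1 gets at most $n\le T/2$ pulls by round $T$. Independence of the tapes finishes the proof.
\end{proof}

\begin{lemma}[Persistent Beliefs]\label{lem:persist}
Let $g$ be a kernel and $\mu,x\in(0,1)$. If $f(x)>x$, then $\PP(X_n\ge x\text{ for all }n\ge m)>0$ for some $m$. If $f(x)<x$, the same holds with $X_n\le x$. Consequently, if $\mu_2\in(0,1)$ and $f_2(y)>y$, then $\E\Pi(y)>0$.
\end{lemma}

\begin{proof}
Every finite string of recorded outcomes has positive probability. Suppose $f(x)>x$, and begin with enough successes that $X_m\ge x$. While $X_n\ge x$, the increments of $A_n-xN_n$ dominate independent copies of $\operatorname{Bernoulli}(f(x))-x$. A walk with these steps has positive drift, so with positive probability it never falls below its start. The second case is symmetric.

For the last claim, choose $x>y$ with $f_2(x)>x$. On the event just constructed, Lemma~\ref{lem:beta} gives $\sum_n(1-\pi_{2,n}(y))<\infty$. Every factor of $\Pi(y)$ is positive, so $\Pi(y)>0$ there.
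\end{proof}

The next lemma is essentially Theorem~1 and Corollary~5 of \cite{franchini}. We repeat the change-of-measure proof because our hypotheses differ slightly.

\begin{lemma}[Large Deviations]\label{lem:ldp}
Let $g$ be a kernel with $g(1)<1$, and let $\mu\in(0,1)$. Then $X_n$ satisfies a large deviation principle on $[0,1]$ with speed $n$ and lower semicontinuous rate $J$ given by \eqref{eq:J}. Every zero of $J$ lies between the smallest and largest fixed points of $f$.
\end{lemma}

\begin{proof}
Let $\phi_n\in\Phi$ linearly interpolate the points $(j/n,(A_j-\alpha)/n)$. For fair coin flips, Mogulskii's theorem \cite[\S5.1]{dz} gives a large deviation principle for $\phi_n$ on the compact space $(\Phi,\|\cdot\|_\infty)$, with rate $\int_0^1d(\phi',1/2)\,ds$. Put
\[
G(\phi)=\int_0^1\Bigl[\phi'\log\bigl(2f(\phi/s)\bigr)+(1-\phi')\log\bigl(2-2f(\phi/s)\bigr)\Bigr]ds .
\]
The range of $f$ is a compact subset of $(0,1)$, so $G$ is bounded. It is also continuous: uniform convergence in $\Phi$ gives weak-$*$ convergence of the derivatives and $L^1$ convergence of both logarithms.

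For $s\in(j/n,(j+1)/n]$ we have $|\phi_n(s)/s-X_j|\le C/(j+1)$. By uniform continuity of $f$, the log-likelihood ratio of the tape to fair flips is $nG(\phi_n)+o(n)$, uniformly over strings. By Varadhan's lemma \cite[\S4.3]{dz}, the tape's path has rate $\int d(\phi',1/2)-G(\phi)$. This is the integral in \eqref{eq:J}. Since $|X_n-\phi_n(1)|\le C/n$, contraction proves the first claim and shows that the infimum is attained.

A path of cost zero satisfies $\phi'=f(\phi/s)$ almost everywhere. With $m=\inf_s\phi(s)/s$, monotonicity gives $\phi'\ge f(m)$, and so $m\ge f(m)$. Therefore $\phi(1)\ge m$ is at least the smallest fixed point. The other bound is symmetric.
\end{proof}

\subsection{Proof of Proposition~\ref{prop:lock}}\label{app:lock}

Choose $a,\eta\in(0,1)$ such that $1-f_k(x)\le a(1-x)$ for $1-\eta\le x<1$. Put $Y_n=1-X_{k,n}$. Whenever $Y_n\le\eta$,
\[
\E[Y_{n+1}\mid Y_n]\le Y_n\,\frac{N_n+a}{N_n+1}.
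\]
Condition on $m$ initial successes, with $m$ so large that $Y_m\le\eta/2$. Let
\[
G_n=\prod_{m\le j<n}\frac{N_j+a}{N_j+1},
\]
so that $G_n\le1$ and $G_n=O(n^{a-1})$. The process $Y_n/G_n$, stopped when it first exceeds $\eta$, is a nonnegative supermartingale. It never exceeds $\eta$ with probability at least $1/2$. Thus $Y_n=O(n^{a-1})$ with positive probability. Condition on such a tape.

Fix an integer $b>1/(1-a)$. With positive probability, the first $t_0=(K-1)b$ rounds give each other arm $b$ recorded failures. Each of their draws then exceeds $s$ with probability at most $C(1-s)^b$. As long as only arm $k$ is pulled afterwards, the probability of leaving it at count $n$ is at most
\[
C\prod_{i<b}\frac{B_{k,n}+i}{N_{k,n}+i}\le C\Bigl(Y_n+\frac b{N_{k,n}}\Bigr)^b=O(n^{-b(1-a)}).
\]
The leaving probabilities are summable and each is below one. As in \cite{biechy}, the probability of never leaving is therefore positive. \qed

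\subsection{Proof of Theorem~\ref{thm:fixed}}\label{app:fixed}

\paragraph{Regularity.}
Since $g<1$, the value $\mu+(1-\mu)g(x)$ is strictly increasing in $\mu$. Its smallest and largest fixed points $z^-(\mu)$ and $z^+(\mu)$ are therefore strictly increasing, and continuous outside a countable set.

For $\mu'>\mu_1$, the point $x=z^-(\mu')$ satisfies $f_1(x)<x$. So the first closure condition holds whenever $z^-$ is continuous at $\mu_1$. The second is symmetric. Finally, for each $\mu_2$, at most one $\mu_1$ gives $\underline z=\bar z$.

\paragraph{Linear regret.}
If $\underline z<\bar z$, regularity provides $x<y$ with $f_1(x)<x$ and $f_2(y)>y$. Take $n=\lceil\log T/d(x,y)\rceil$. By Lemmas~\ref{lem:beta} and~\ref{lem:persist}, $\PP(\pi_{1,n}(y)\le1/T)\ge c$ for large $T$, and $\E\Pi(y)>0$. Lemma~\ref{lem:lower} gives (iii).

\paragraph{The size of $\rho$.}
From now on let $\bar z<\underline z$, and define $\rho$ by \eqref{eq:rho} in both remaining cases. Fix $y'\in(\bar z,\underline z)$. Lemma~\ref{lem:ldp} gives $j_0=\min_{[0,y']}J_1>0$, so $\rho\ge j_0/d(0,\bar z)>0$.

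Put $a=f_1(0)$. The zero path gives $\rho\le d(0,a)/d(0,\bar z)$. This is at most one if $\bar z\ge a$, and below one if $\bar z>a$.

Conversely, the integrand of \eqref{eq:J} is at least $d_-(\phi',a)$, which is convex in $\phi'$. If $x<\bar z\le a$, Jensen's inequality gives
\[
J_1(x)\ge d(x,a)\ge d(x,\bar z)+d(\bar z,a).
\]
So $\rho\ge1+d(\bar z,a)/d(0,\bar z)$. Hence $\rho>1$ in case (i), and $\rho=1$ when $\bar z=a$.

\paragraph{Upper bounds.}
Let $r\in(0,1]$ with $r<\rho$. On $[0,y']$ we have $J_1-r\,d_-(\cdot,\bar z)\ge(1-r/\rho)j_0$. By uniform continuity, some $y\in(\bar z,y')$ satisfies
\[
\min_{[0,y']}\bigl(J_1-r\,d_-(\cdot,y)\bigr)>0 .
\]
Lemma~\ref{lem:beta} gives $\pi_{1,n}(y)^{-r}\le C(n+1)\exp(rn\,d_-(X_{1,n},y))$. Cover $[0,y']$ by finitely many short closed intervals and apply Lemma~\ref{lem:ldp} to each. This shows that $\E[\pi_{1,n}(y)^{-r};X_{1,n}\le y']$ decays exponentially. On $\{X_{1,n}>y'\}$, Lemma~\ref{lem:beta} gives $1/\pi_{1,n}(y)-1\le Ce^{-cn}$.

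Since $t\mapsto t^r$ is subadditive, it follows that $\E[\Sigma_\infty(y)^r]<\infty$. By Lemma~\ref{lem:upper}, there are almost surely finitely many stalls. Their expected number by round $T$ is at most
\[
\E\min\{T,\Sigma_\infty(y)\}\le T^{1-r}\,\E[\Sigma_\infty(y)^r].
\]

For $k\ge2$, all fixed points of $f_k$ are at most $\bar z$. With $\epsilon=(y-\bar z)/2$, Lemma~\ref{lem:ldp} gives $\sum_n\PP(X_{k,n}>y-\epsilon)<\infty$. So arm $k$ has $O(\log T)$ overshoots, both in expectation and almost surely.

Altogether, $R_T=O(\log T)$ almost surely and $\E R_T=O(T^{1-r}+\log T)$. Take $r=1$ in case (i), and let $r\uparrow\rho$ in case (ii).

\paragraph{Lower bound in (ii).}
Fix $x<x'<y<\bar z$ with $f_2(y)>y$, and take $n=\lceil\log T/d(x',y)\rceil$. The event $X_{1,n}<x'$ implies $\pi_{1,n}(y)\le1/T$. By Lemma~\ref{lem:ldp}, it has probability at least $e^{-n(J_1(x)+o(1))}$. Lemmas~\ref{lem:lower} and~\ref{lem:persist} give
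\[
\E R_T\ge T^{1-J_1(x)/d(x',y)-o(1)} .
\]
Let $x'\downarrow x$ and $y\uparrow\bar z$, which regularity permits. Then optimize over $x$. \qed

\subsection{Proof of Proposition~\ref{prop:static}}\label{app:static}

A constant kernel falls under Theorem~\ref{thm:fixed}(i). Otherwise, choose $\mu_2=\dots=\mu_K\in(0,1)$ with $g(\mu_2)>g(0)$. Since $f_2(0)\ge\mu_2$, we have $f_2(f_2(0))>f_2(0)$. By continuity, some $y>f_2(0)$ has $f_2(y)>y$. Choose $\mu_1>\mu_2$ with $f_1(0)<y$.

The first $n$ outcomes on tape 1 are all failures with probability $(1-f_1(0))^{n+o(n)}$. On that event, Lemma~\ref{lem:beta} gives $\pi_{1,n}(y)\le(1-y)^{n-o(n)}$. Lemmas~\ref{lem:lower} and~\ref{lem:persist} then yield
\[
\liminf_{T\to\infty}\frac{\log\E R_T}{\log T}\ge1-\frac{\log(1-f_1(0))}{\log(1-y)}>0 .
\]
\qed

\subsection{Proof of Proposition~\ref{prop:chernoff}}\label{app:chernoff}

Put $r=1-2\gamma$ and $\Psi(\tau)=r\log(1-z+ze^{\tau/r})$. This function is convex, and $0<\Psi'(\tau)\le z$ for $\tau\le0$. For $x\in[0,z]$,
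\begin{equation}\label{eq:legendre}
\sup_{\tau\le0}\,\{\tau x-\Psi(\tau)\}=r\,d(x,z).
\end{equation}
From \eqref{eq:affine} we also have the identity
\begin{equation}\label{eq:identity}
\frac{\lambda}{(1-\lambda)(1-z)}=\frac{\gamma}{1-\gamma}.
\end{equation}

\paragraph{A one-step inequality.}
Fix $\tau\le0$. Put $x=\Psi'(\tau)$ and $F(s)=\log(1-f(s)+f(s)e^\tau)$. We claim that
\begin{equation}\label{eq:onestep}
F(x)\le\Psi(\tau).
\end{equation}
Let $\ell_1=x/z$ and $\ell_0=(1-x)/(1-z)$. Then $\ell_1^r=e^{\tau-\Psi(\tau)}$ and $\ell_0^r=e^{-\Psi(\tau)}$. Moreover, $f(x)=z(\lambda\ell_1+1-\lambda)$ and $1-f(x)=(1-z)(\lambda\ell_0+1-\lambda)$. Hence
\[
e^{F(x)-\Psi(\tau)}=z\,h(\ell_1)+(1-z)\,h(\ell_0),\qquad h(\ell)=\lambda\ell^{1+r}+(1-\lambda)\ell^r .
\]
Direct differentiation gives
\[
h''(\ell)=2r\ell^{r-2}\bigl[\lambda(1-\gamma)\ell-(1-\lambda)\gamma\bigr].
\]
By \eqref{eq:identity}, $h$ is concave on $(0,1/(1-z)]$. This interval contains $\ell_0$ and $\ell_1$, and $z\ell_1+(1-z)\ell_0=1$. Jensen's inequality and $h(1)=1$ prove \eqref{eq:onestep}.

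\paragraph{Induction on the sample size.}
Let $L_n(\tau)=\log\E e^{\tau A_n}$ and $c_0=-\beta\log(1-z)$. We show that, for all $n\ge0$ and $\tau\le0$,
\begin{equation}\label{eq:mgf}
L_n(\tau)\le c_0+N_n\Psi(\tau)+\Psi'(\tau).
\end{equation}
The case $n=0$ follows from $\Psi(\tau)\ge\max\{\tau,\log(1-z)\}$.

For the inductive step, keep $x=\Psi'(\tau)$ and put $b=-F'(x)$. Since $f(x)\le z$, identity \eqref{eq:identity} gives
\[
0\le b=\frac{\lambda(1-e^\tau)}{1-f(x)(1-e^\tau)}\le\frac\lambda{1-z}\le\frac\gamma{1-\gamma}\le1 .
\]
The function $F$ is concave, so \eqref{eq:onestep} gives $F(X_n)\le\Psi(\tau)+b(x-X_n)$.

Set $\tau'=\tau-b/N_n$ and $x'=\Psi'(\tau')\le x$. Convexity gives $N_n\Psi(\tau')\le N_n\Psi(\tau)-bx'$. Since $\E[e^{\tau A_{n+1}}\mid A_n]=e^{\tau A_n+F(X_n)}$,
\begin{align*}
L_{n+1}(\tau)&\le\Psi(\tau)+bx+L_n(\tau')\\
&\le c_0+N_{n+1}\Psi(\tau)+b(x-x')+x'\\
&\le c_0+N_{n+1}\Psi(\tau)+x .
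\end{align*}
This proves \eqref{eq:mgf}. Exponential Markov and \eqref{eq:legendre} give the stated bound.

\paragraph{Optimality.}
We show that for any $\gamma<1$ and $\mu\in(0,1)$ with $\lambda<1/2$,
\begin{equation}\label{eq:local}
\inf_{0\le x<z}\frac{J(x)}{d(x,z)}\le1-2\lambda .
\end{equation}
Fix $\delta\in(0,1)$ and let $\chi(s)=s\max\{s,\delta\}^{-\lambda}$. For small $u>0$, the path $\phi(s)=zs-u\chi(s)$ lies in $\Phi$ and ends at $z-u$. Expanding $d$ to second order around $(z,z)$ gives
\[
\limsup_{u\downarrow0}\frac{J(z-u)}{d(z-u,z)}\le\int_0^1\Bigl(\chi'(s)-\frac{\lambda\chi(s)}s\Bigr)^2ds=1-2\lambda+\lambda^2\delta^{1-2\lambda}.
\]
Letting $\delta\downarrow0$ proves \eqref{eq:local}.

By the large deviation lower bound, a Chernoff bound with factor $r'$ forces $J(x)\ge r'd(x,z)$ for all $x<z$. Hence $r'\le1-2\lambda$. Since $\lambda\to\gamma$ as $\mu\downarrow0$, no factor above $1-2\gamma$ works for all $\mu$. \qed

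\subsection{Proof of Theorem~\ref{thm:worst}}\label{app:worst}

For $\gamma=1$, both parts follow from Proposition~\ref{prop:lock}. Let $\gamma<1$. The map $\mu\mapsto z$ has derivative in $[1-\gamma,1/(1-\gamma)]$. For one arm, put $D_n=N_n(z-X_n)$. Then
\begin{equation}\label{eq:D}
f(X_n)=z-\lambda D_n/N_n,\qquad \E[D_{n+1}\mid D_n]=(1+\lambda/N_n)D_n .
\end{equation}

\paragraph{Part (a).}
If $\gamma<1/2$, Proposition~\ref{prop:chernoff} gives $J_1(x)\ge(1-2\gamma)d(x,z_1)$ for $x<z_1$. So $\rho\ge1-2\gamma$, and Theorem~\ref{thm:fixed} bounds the exponent by $2\gamma$. The bound $1$ is trivial.

Conversely, choose $\mu_1\in(0,3/4)$ with $\lambda_1<1/2$, and let $\eta>0$. By \eqref{eq:local}, some $x<z_1$ has $J_1(x)<(1-2\lambda_1+\eta)d(x,z_1)$. Take $\mu_2=\dots=\mu_K<\mu_1$ so close to $\mu_1$ that $z_2>\max\{x,\mu_1\}$ and the same inequality holds with $d(x,z_2)$. Theorem~\ref{thm:fixed}(ii) gives an exponent above $2\lambda_1-\eta$. Finally, $\lambda_1$ can be taken arbitrarily close to $\min\{\gamma,1/2\}$.

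\paragraph{Part (b), lower bound for $\gamma\le1/2$.}
The environments just constructed lie in $[0,\bar\mu]^K$ and give $T^{2\gamma-o(1)}$. In addition, for $T\ge K$, every randomized bandit policy has expected regret at least $c\sqrt{KT}$ on some Bernoulli instance with means in $[1/2,3/4]$ \cite[proof of Theorem~5.1]{auer}. The biased user is such a policy, because her misreadings can be simulated from the true rewards.

\paragraph{Part (b), lower bound for $1/2<\gamma<1$.}
Fix $\mu>0$ with $\lambda'=\gamma(1-2\mu)>1/2$. Constants in this paragraph may depend on $\mu$. For an arm with mean in $[\mu,2\mu]$, put
\[
\Gamma_n=\prod_{j<n}(1+\lambda/N_j)\asymp N_n^\lambda,\qquad M_n=D_n/\Gamma_n .
\]
Here $\lambda'\le\lambda\le\gamma$. By \eqref{eq:D}, $M_n$ is a martingale with $|M_{n+1}-M_n|\le1/\Gamma_{n+1}$.

Choose $m$, uniformly over these means, with three properties: $\sum_{j>m}\Gamma_j^{-2}\le1/2$; $m$ initial failures give $M_m\ge2$; and $m$ initial successes give $M_m\le-2$. This is possible because $\lambda'>1/2$ and $\gamma<1$. After either run, Kolmogorov's inequality gives $\sup_{n\ge m}|M_n-M_m|\le1$ with probability at least $1/2$. So for some uniform $c_1>0$, each of the events
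\[
\{z-X_n\ge c_1n^{\lambda'-1}\text{ for all }n\ge m\},\qquad\{X_n-z\ge c_1n^{\lambda'-1}\text{ for all }n\ge m\}
\]
has probability at least $c$.

Give arms $2,\dots,K$ mean $\mu$. On the second event for arm 2, Lemma~\ref{lem:beta} gives $1-\pi_{2,n}(z_2)\le\exp(-2c_1^2n^{2\lambda'-1})$ for $n\ge m$. This is summable, so $\E\Pi(z_2)>0$. This expectation does not depend on $T$.

For large $T$, set
\[
n=\bigl\lceil(2c_1^{-2}\log T)^{1/(2\lambda'-1)}\bigr\rceil,\qquad \mu_1=\mu+\tfrac12(1-\gamma)c_1n^{\lambda'-1}.
\]
Then $z_1-z_2\le\frac12c_1n^{\lambda'-1}$. On the first event for arm 1, we get $z_2-X_{1,n}\ge\frac12c_1n^{\lambda'-1}$, and hence $\pi_{1,n}(z_2)\le1/T$. Lemma~\ref{lem:lower} gives
\[
\E R_T\ge c\,T(\log T)^{-(1-\lambda')/(2\lambda'-1)}.
\]
Taking $\mu$ small brings $\lambda'$ arbitrarily close to $\gamma$.

\paragraph{Two concentration lemmas.}
The upper bound at $\gamma=1/2$ is $R_T\le T$, so assume $\gamma\ne1/2$. From here on, constants depend only on $\gamma$, $K$, $\bar\mu$ and the priors. In particular, $1-z\ge c$. Put $q=\min\{1,2-2\gamma\}$.

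\begin{lemma}\label{lem:gauss}
For $\mu\in[0,\bar\mu]$, $n\ge0$ and $u\ge1$, each of the events
\[
\{z-X_n>Cu\sqrt z\,N_n^{-q/2}\},\qquad\{X_n-z>Cu\,N_n^{-q/2}\}
\]
has probability at most $e^{-u^2}$.
\end{lemma}

\begin{proof}
For $s\ge0$, \eqref{eq:D} and $1+t\le e^t$ give
\[
\E[e^{sD_{j+1}}\mid D_j]\le\exp\bigl(s'D_j+zs^2/2\bigr),\qquad s'=s+\lambda(1-e^{-s})/N_j .
\]
Here $0\le s'\le s(1+\gamma/N_j)$. Iterate backward from $s_n=s$. The parameters satisfy $s_j\le Cs(N_n/N_j)^\gamma$, and $D_0\le N_0z$. Therefore
\[
\log\E e^{sD_n}\le CzsN_n^\gamma+Czs^2N_n^{2-q}.
\]
If $z=0$, the first event is empty. Otherwise take $s=uz^{-1/2}N_n^{q/2-1}$. Since $\gamma+q/2\le1$, the right side is at most $Cu^2$, and Markov's inequality bounds the first event. Exchanging successes and failures preserves the form $\lambda x+(1-\lambda)z$ with $z$ replaced by $1-z$. This bounds the second event.
\end{proof}

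A union bound over sample sizes in Proposition~\ref{prop:chernoff} would lose a power of $T$. We group sample sizes into geometric blocks instead, as in \cite{gc}.

\begin{lemma}\label{lem:max}
Let $\gamma<1/2$, $r=1-2\gamma$ and $\mu\in(0,\bar\mu]$. For $T,w\ge2$,
\[
\PP\Bigl(\max_{n\le T}N_nd_-(X_n,z)\ge w\Bigr)\le Cw^2e^{-rw}\log T .
\]
\end{lemma}

\begin{proof}
Put $\kappa(u)=d(z-u,z)$ for $u\in[0,z]$. By \eqref{eq:D} and Jensen's inequality, $e^{sD_n^+}$ is a submartingale for $s\ge0$. Convexity gives $sz+\Psi(-s)\ge0$, so \eqref{eq:mgf} yields
\[
\E e^{sD_m^+}\le1+\E e^{sD_m}\le Ce^{N_m(sz+\Psi(-s))}.
\]
Doob's inequality and \eqref{eq:legendre} now give
\begin{equation}\label{eq:doob}
\PP\Bigl(\max_{n\le m}D_n\ge N_mu\Bigr)\le Ce^{-rN_m\kappa(u)} .
\end{equation}

For $\eta\in(0,1)$, Taylor's formula gives
\[
\kappa((1-\eta)u)=u^2\int_0^1\frac{(1-\eta-s)^+}{1-s}\cdot\frac{1-s}{(z-su)(1-z+su)}\,ds .
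\]
Both factors are nonincreasing in $s$, the second because $u\le z$. Their integrals are $1-\eta\log(e/\eta)$ and $\kappa(u)/u^2$. Chebyshev's integral inequality therefore gives
\begin{equation}\label{eq:shrink}
\kappa((1-\eta)u)\ge\bigl(1-\eta\log(e/\eta)\bigr)\kappa(u).
\end{equation}

Take $\eta=w^{-2}$. Cover $\{0,\dots,T\}$ by at most $Cw^2\log T$ blocks of the form $\{n:(1-\eta)N_m\le N_n\le N_m\}$. In one block, let $u$ solve $N_m\kappa(u)=w$. If there is no solution, the block contributes nothing.

If $N_nd_-(X_n,z)\ge w$ within the block, then $z-X_n\ge u$, and so $D_n\ge N_m(1-\eta)u$. By \eqref{eq:doob} and \eqref{eq:shrink}, this has probability at most $C\exp(-rw+rw\eta\log(e/\eta))$. Since $w\eta\log(e/\eta)\le2$, summing over blocks proves the lemma.
\end{proof}

\paragraph{Part (b), reduction for the upper bounds.}
Let $T\ge3$. Let $U(\epsilon)$ count the pulls, by round $T$, of arms with $z_k\le z_1-2\epsilon$. We may assume that such an arm exists, so that $y=z_1-\epsilon\in(0,1)$.

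Put $n_0=\lceil(C\epsilon^{-2}\log T)^{1/q}\rceil$ with $C$ large. Apply Lemma~\ref{lem:gauss} with $u=\sqrt{2\log T}$. Outside an event of probability $2K/T$, we have $|X_{k,n}-z_k|\le\epsilon/2$ for all $k$ and all $n_0\le n<T$.

On these tapes, the terms of $\Sigma_T(y)$ with $n\ge n_0$ sum to at most $C$, by Lemma~\ref{lem:beta}. Each earlier term is at most $C(1+H)e^H$, where
\[
H=\max_{n<\min\{n_0,T\}}N_{1,n}\,d_-(X_{1,n},y).
\]
Also, every arm counted by $U(\epsilon)$ has $X_{k,n}\le y-\epsilon/2$ for $n_0\le n<T$. Lemma~\ref{lem:upper} thus gives
\begin{equation}\label{eq:U}
\E U(\epsilon)\le Cn_0+\E\min\{T,\ Cn_0(1+H)e^H\}.
\end{equation}

\paragraph{Part (b), upper bound for $\gamma<1/2$.}
Let $r=1-2\gamma$. The minimum in \eqref{eq:U} is unchanged if we replace $H$ by $H'=\min\{H,\log T\}$. Since $d_-(\cdot,y)\le d_-(\cdot,z_1)$, integrating the tail bound of Lemma~\ref{lem:max} gives $\E e^{rH'}\le C\log^4T$.

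Using $\min\{T,v\}\le T^{1-r}v^r$, we obtain for $\epsilon\in[T^{-1/2},1]$
\[
\E U(\epsilon)\le C\,T^{1-r}\epsilon^{-2r}\log^6T .
\]
Since $\mu_1-\mu_k\le(z_1-z_k)/(1-\gamma)$, we have $R_T\le C\int_0^1U(\epsilon)\,d\epsilon$. Bounding $U$ by $T$ for $\epsilon<T^{-1/2}$ gives
\[
\E R_T\le C\sqrt T+CT^{1-r}\log^6T\int_{T^{-1/2}}^1\epsilon^{-2r}\,d\epsilon\le C\,T^{\max\{1/2,\,2\gamma\}}\log^7T .
\]

\paragraph{Part (b), upper bound for $1/2<\gamma<1$.}
Put $\nu=(1-\gamma)/(2\gamma-1)$ and fix $\nu'\in(0,\nu)$. For large $T$, take $\epsilon=(\log T)^{-\nu'}$ and $u=\log\log T$. Then $n_0$ is polylogarithmic in $T$. By Lemma~\ref{lem:gauss}, outside an event of probability $n_0e^{-u^2}=o(\epsilon)$,
\[
z_1-X_{1,n}\le Cu\sqrt{z_1}\,N_{1,n}^{\gamma-1}\qquad\text{for all }n<n_0 .
\]
When this holds, $X_{1,n}<y$ forces $N_{1,n}\le(Cu/\epsilon)^{1/(1-\gamma)}$. For such $n$,
\[
N_{1,n}\,d(X_{1,n},y)\le\frac{N_{1,n}(z_1-X_{1,n})^2}{z_1(1-z_1)}\le Cu^2N_{1,n}^{2\gamma-1}\le Cu^2(u/\epsilon)^{1/\nu}=o(\log T).
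\]
So $H=o(\log T)$ outside the exceptional event, and \eqref{eq:U} gives $\E U(\epsilon)=o(\epsilon T)$, uniformly in $\bmu$. Therefore
\[
\E R_T\le C\epsilon T+\E U(\epsilon)=O\bigl(T(\log T)^{-\nu'}\bigr).
\]
As $\nu'<\nu$ was arbitrary, the proof is complete. \qed

\end{document}
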